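\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\begin{frontmatter}

\title{Analysis of the delay and the equilibrium strategies in the G/G/1 queue with multiple working vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the delay distribution in the queue with multiple working vacations for every input that is independent of the vacations. The vacations are exponential or geometric, the server works at a reduced speed during them, and completed work is retained when the speed changes. We show by time reversal that the departure time of each customer has the law of an explicit Loynes-type maximum containing a single residual vacation. A version of this identity holds for tandem lines of such servers, with or without blocking. For the stable GI/GI/1 queue we deduce a Pollaczek--Spitzer formula. For unobservable queues and lines with stationary arrivals, i.i.d.\ service requirements of finite mean and nontrivial congestion, we prove that there is at most one equilibrium joining probability, that the social benefit is concave, and that no social optimum exceeds the equilibrium. The equilibrium exists for renewal arrivals, unlimited buffers and finite second moments. In continuous time with a positive vacation speed, the identity fails for every non-exponential vacation duration of finite mean, and an M/D/1 queue with such vacations can have at least three equilibria.
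\end{abstract}

\begin{keyword}
G/G/1 queue \sep Multiple working vacations \sep Time reversal \sep Stochastic decomposition \sep Equilibrium balking strategies
\end{keyword}

\end{frontmatter}

\section{Introduction}

The economic theory of queues rests on the observation that a customer who joins delays those who come later. Naor \cite{naor} and Edelson and Hildebrand \cite{edelson} showed, for the observable and the unobservable $M/M/1$ queue respectively, that selfish customers therefore join too often. In the unobservable queue the same effect makes the equilibrium unique; see Hassin and Haviv \cite{hassin}. If the server slows down whenever it runs out of work, a joining customer also helps his successors, because he keeps the server fast. Which effect prevails is then a question about the delay distribution.

For ordinary multiple vacations the delay is described by stochastic decomposition: it is the delay without vacations plus an independent residual vacation. See Fuhrmann and Cooper \cite{fuhrmann} for Poisson arrivals, and Doshi \cite{doshi85,doshi90} and Ivanovs and Kella \cite{ivanovs} for more general input. Working vacations, during which service continues at a lower rate, were introduced by Servi and Finn \cite{servi} for the $M/M/1$ queue. They have since been analysed one Markovian structure at a time. Examples are the $GI/M/1$ \cite{baba}, $M/G/1$ \cite{wu,li09}, $Geo/Geo/1$ \cite{tian}, $GI/Geo/1$ \cite{li07} and $MAP/PH/1$ \cite{goswami} queues. Decompositions such as that of Liu et al.\ \cite{liu} were found by factorizing the resulting transforms. We know of no formula for general input, nor of one for the $GI/GI/1$ queue.

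Strategic customers facing a server with setups or vacations were studied by Burnetas and Economou \cite{burnetas} and Economou et al.\ \cite{economou}. Guo and Hassin \cite{guo} showed that under an $N$-policy there can be several equilibria, and that customers may join too rarely. Markovian queues with working vacations were treated by Zhang et al.\ \cite{zhang} and Sun and Li \cite{sun}. Our starting point is the work of Yang, Hou, Wu and Liu \cite{yang} on the $Geo/Geo/1$ queue. For the unobservable case they state that the equilibrium is unique and observe numerically that it exceeds the social optimum. They propose the $Geo/G/1$ and $GI/Geo/1$ queues for further study.

In this paper we show that a working vacation server is its own time reversal. This gives the law of each departure time for arbitrary arrival times and service requirements, provided that they are independent of the vacations (Theorem~\ref{thm:rev}). For exponential or geometric service the result has a simple form: \emph{the queue length has the same law as if the server had worked at the regular rate throughout, except during one vacation ending at the present moment} (Corollary~\ref{cor:last}). From the reversal we obtain the sojourn time distribution of the $GI/GI/1$ queue (Theorem~\ref{thm:gi}). We also prove the above conclusions of \cite{yang} for stationary arrivals, general i.i.d.\ service requirements and tandem lines (Theorem~\ref{thm:eq}). Vacations of non-exponential duration behave differently (Theorems~\ref{thm:only} and~\ref{thm:three}).

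Several ingredients are classical. For ordinary vacations, the description by a renewal process on the axis of cumulative idle time underlies the decompositions in \cite{doshi85,doshi90,ivanovs}. Backward maxima go back to Loynes \cite{loynes}, and the inversion of monotone maps to Siegmund \cite{siegmund} and Asmussen and Sigman \cite{sigman}. The reversibility of lines without vacations is due to Yamazaki and Sakasegawa \cite{yamazaki} and Muth \cite{muth}. The new step is to write a service subject to \emph{working} vacations as a monotone map whose inverse is its own mirror image.

Section~2 sets up the model. Section~3 proves the reversal identity. Sections~4 and~5 apply it to the $GI/GI/1$ queue and to the unobservable queue. Section~6 deals with non-exponential vacation durations, and Section~7 concludes.

\section{Description of the model}

Time is continuous, $\TT=\mathbb{R}$, or discrete, $\TT=\mathbb{Z}$. The regular speed is $1$ and the vacation speed is $v\in[0,1)$. The \emph{standard model} is the following.

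(1) Customers arrive at times $a_1\le a_2\le\cdots$ in $\TT$, finitely many in each bounded interval. Customer $k$ brings work $s_k\in\TT$, $s_k>0$. Service is first-come-first-served. Before $a_1$ the system is empty and the server is on vacation.

(2) In continuous time the server starts a vacation whenever it becomes idle. Vacations are exponential with rate $\theta$. If work is present when a vacation ends, the server works at speed $1$ until it is next idle. Otherwise it starts another vacation. An arrival at the instant of a departure keeps the server from becoming idle.

(3) In discrete time customer $k$ needs $s_k$ productive slots, the earliest possible being $(a_k,a_k+1]$. An idle slot puts the server on vacation. At the start of each slot with work present, a vacation ends with probability $\theta\in(0,1)$. If it continues, the slot is productive with probability $v$ and lost otherwise. Outside vacations every slot with work present is productive. We write $\bar\theta=1-\theta$.

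If the $s_k$ are exponential or geometric with parameter $\mu_b$, and $v=\mu_\nu/\mu_b$, these are the servers of \cite{servi} and of \cite{tian,yang}. For other requirements, note that work done on vacation is retained. Models in which a service time is drawn anew when a vacation ends are different, and are not considered here.

We shall use a second, more general description. Let $\sigma_k=s_1+\cdots+s_k$. The \emph{level} of the server at time $t$ is $t$ minus the work completed by then. Let $\Gamma\subset\TT$ be a two-sided stationary renewal set with generic gap $V>0$, $\E V<\infty$. Its points are called \emph{marks}. Put
\[
\Gamma^+(z)=\min\{y\in\Gamma:y\ge z\},\qquad Y=\Gamma^+(0).
\]
Customer $k$ carries a second number $x_k\ge0$ in $\TT\cup\{\infty\}$, the time that would be lost if he were served entirely on vacation. During his service the server loses time until it has lost $x_k$ or its level is at a mark. A service begun at time $u$ therefore ends at
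\begin{equation}\label{eq:F}
F_k(u)=\sigma_k+\min\{z+x_k,\ \Gamma^+(z)\},\qquad z=u-\sigma_{k-1}.
\end{equation}
The map $F_k$ is nondecreasing, and $F_k(u)\ge u+s_k$. The level can move beyond a mark only while the server is idle.

A \emph{line} consists of $K\ge1$ such stations in series. Station $i$ has its own data $(s_k^i,x_k^i)$, marks $\Gamma^i$ and maps $F_k^i$. Station $i<K$ may begin a service only when station $i+1$ holds fewer than $b_i\in\{1,2,\ldots,\infty\}$ customers, and a blocked server counts as idle. The time $D_k^i$ at which customer $k$ leaves station $i$ is given by
\begin{equation}\label{eq:rec}
D_k^i=F_k^i\bigl(\max\{D_k^{i-1},\,D_{k-1}^i,\,D_{k-b_i}^{i+1}\}\bigr),\qquad D_k^0=a_k,
\end{equation}
where terms with indices out of range are omitted. We write $D_k=D_k^K$. \emph{Throughout, the sets $\Gamma^i$ are independent of each other and of the input $(a_k,s_k^i,x_k^i)$.}

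\begin{lemma}\label{lem:std}
The departure times of the standard model, or of a line of standard servers, have the joint law given by \eqref{eq:F} and \eqref{eq:rec}, with the following choices at each station.

(i) In continuous time, $\Gamma$ is a Poisson process of rate $\gamma=\theta/(1-v)$, and $x_k=s_k(1-v)/v$.

(ii) In discrete time, each integer is independently unmarked with probability $\beta=\bar\theta(1-v)/(1-\bar\theta v)$. Each customer has his own sequence of independent trials with success probability $\bar\theta v$, and $x_k$ is the number of failures before the $s_k$th success.

In both cases $x_k=\infty$ if $v=0$.
\end{lemma}

\begin{proof}
(i) Let the server work at speed $1$ when its level is at a mark, and at speed $v$ otherwise. This gives \eqref{eq:F}. The marks above the current level have not influenced the past, so they still form a Poisson process. During slow service the level rises at rate $1-v$, and so reaches a mark at rate $\gamma(1-v)=\theta$. It stays there until the server is idle. A service that follows an idle period almost surely begins at an unmarked level. These are the rules in (2).

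(ii) At a marked level let every slot with work be productive. At an unmarked level let the slot be productive or lost according to the next trial of the customer in service. This gives \eqref{eq:F}. Both this server and the one in (3) start afresh after each idle or lost slot. The latter is then on vacation. The former is at a new level, whose mark, like the unused trials, is independent of the past. As long as work lasts, the probability of $j$ productive slots followed by a lost slot is $(\bar\theta v)^j\bar\theta(1-v)$ under (3), and $\beta(\bar\theta v)^j(1-\bar\theta v)$ here. These are equal for all $j\ge0$.
\end{proof}

In the standard model $Y$ is thus memoryless: $\PP(Y\ge y)=\beta^y$ for $0\le y\in\TT$, with $\beta=e^{-\gamma}$ in continuous time. A general $\Gamma$ describes a server whose vacations are background jobs of size $V$, which receive all the capacity not used by customers. For $v=0$ this is the classical multiple vacation model with a general vacation law.

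\section{The queue with arbitrary input}

Fix $n$. In the \emph{reversed line}, customers $n,n-1,\ldots,1$ are all present at time $0$. They pass, in this order, through stations $K,K-1,\ldots,1$. They keep their data $(s_k^i,x_k^i)$, the limit between stations $i$ and $i+1$ is still $b_i$, and the marks have the same law as before. Let $\tau_{n,m}$ be the $m$th departure time from the reversed line. It does not involve the arrival times.

\begin{theorem}\label{thm:rev}
For every line and every $n$, conditionally on the input,
\begin{equation}\label{eq:rev}
D_n\eqd\max_{1\le k\le n}\{a_k+\tau_{n,n-k+1}\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix the input and $t\in\TT$. Give station $i$ of the reversed line the marks
\[
\hat\Gamma^i=t-\sigma_n^i-\Gamma^i,
\]
and let $\hat F_k^i$ be its service maps. The law of a stationary renewal set is invariant under reflection and translation. Hence these marks have the required law, whatever $t$ is.

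Consider one station and drop its index. By \eqref{eq:F}, $F_k(u)\le d$ if and only if
\begin{equation}\label{eq:fit}
d-u-s_k\ge x_k\qquad\text{or}\qquad\Gamma\cap[u-\sigma_{k-1},\,d-\sigma_k]\ne\emptyset .
\end{equation}
In the reversed line, the work done before customer $k$ is $\sigma_n-\sigma_k$. So $\hat F_k(t-d)\le t-u$ if and only if $d-u-s_k\ge x_k$ or $\hat\Gamma$ meets
\[
[\,t-d-\sigma_n+\sigma_k,\ \ t-u-\sigma_n+\sigma_{k-1}\,].
\]
By the choice of $\hat\Gamma$, this is again \eqref{eq:fit}. Thus, for all $u,d\in\TT$,
\begin{equation}\label{eq:dual}
F_k^i(u)\le d\iff\hat F_k^i(t-d)\le t-u .
\end{equation}
This relation passes to compositions in reverse order. Indeed, if $(f,\hat f)$ and $(g,\hat g)$ satisfy it, then
\[
g(f(u))\le d\iff f(u)\le t-\hat g(t-d)\iff\hat f(\hat g(t-d))\le t-u .
\]

Form the acyclic graph on the pairs $(k,i)$, $1\le k\le n$, $1\le i\le K$, with arcs into $(k,i)$ from $(k,i-1)$, $(k-1,i)$ and $(k-b_i,i+1)$. Let $\mathcal P_k$ be the set of paths from $(k,1)$ to $(n,K)$. For such a path $\pi$, let $F_\pi$ be the composition of the maps $F$ at its vertices, applied in the order of the path. Let $\hat F_\pi$ be the composition of the maps $\hat F$ in the opposite order. Nondecreasing maps commute with finite maxima, so \eqref{eq:rec} gives
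\[
D_n=\max_{1\le k\le n}\ \max_{\pi\in\mathcal P_k}F_\pi(a_k).
\]
The graph of the reversed line is the same graph with all arcs reversed. There the service $(n,K)$ begins at time $0$, and every other service has a predecessor that ends at a positive time. Hence
\[
\tau_{n,n-k+1}=\max_{\pi\in\mathcal P_k}\hat F_\pi(0).
\]
By \eqref{eq:dual} for compositions, with $d=t$, we have $F_\pi(a_k)\le t$ if and only if $a_k+\hat F_\pi(0)\le t$. Therefore
\[
\{D_n\le t\}=\Bigl\{\max_{1\le k\le n}(a_k+\tau_{n,n-k+1})\le t\Bigr\}.
\]
The two distribution functions agree at $t$, and $t$ was arbitrary.
\end{proof}

The coupling depends on $t$ and $n$. The identity concerns one customer at a time, and says nothing about joint laws. When all $a_k=0$, it states that a batch needs the same time, in law, to pass through the line in either direction. This extends the reversibility of \cite{yamazaki,muth} to working vacations.

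\begin{corollary}\label{cor:one}
For a single station, conditionally on the input,
\begin{equation}\label{eq:one}
D_n\eqd\max_{1\le k\le n}\Bigl\{a_k+\sum_{j=k}^ns_j+\min\Bigl(\sum_{j=k}^nx_j,\ Y\Bigr)\Bigr\},
\end{equation}
where $Y$ is independent of the input.
\end{corollary}

\begin{proof}
The reversed server starts at level $0$ and is never idle. By \eqref{eq:F}, its level after serving customers $n,\ldots,k$ is $\min(x_k+\cdots+x_n,Y)$.
\end{proof}

\begin{remark}
For ordinary vacations all $x_j$ are infinite. Then $Y$ comes out of the maximum, and \eqref{eq:one} is the classical decomposition. In general, inserting a customer before customer $n$ can only increase the right side of \eqref{eq:one}. So, in distribution, the benefit of keeping the server fast never outweighs the added work.
\end{remark}

We say that the service data are \emph{i.i.d.} if the vectors $(s_k^i,x_k^i)_{i\le K}$, $k\ge1$, are i.i.d.\ and independent of the arrival times. In that case let $\tau_1<\tau_2<\cdots$ be the departure times from the reversed line with an infinite supply of customers at time $0$. Customers are not affected by those behind them, so $(\tau_{n,m})_{m\le n}\eqd(\tau_m)_{m\le n}$. Put $N(r)=\#\{m:\tau_m\le r\}$. Let $A[u,t]$ be the number of arrivals in $[u,t]$, and let $L(t)=\#\{k:a_k\le t<D_k\}$ be the number of customers in the line.

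\begin{theorem}\label{thm:L}
If the service data are i.i.d., then for every $t$, conditionally on the arrival times,
\begin{equation}\label{eq:L}
L(t)\eqd\sup_{r\ge0}\{A[t-r,t]-N(r)\},
\end{equation}
where $N$ is independent of the arrivals.
\end{theorem}

\begin{proof}
Let $h$ be the number of arrivals up to time $t$. As $N$ is nondecreasing and $N(0)=0$, the right side of \eqref{eq:L} equals
\[
\ell=\max\Bigl\{0,\ \max_{k\le h}\bigl(h-k+1-N(t-a_k)\bigr)\Bigr\}.
\]
Both $\ell$ and $L(t)$ lie in $\{0,\ldots,h\}$. Let $1\le j\le h$ and $n=h-j+1$. Then $L(t)\ge j$ if and only if $D_n>t$. Also, $\ell\ge j$ if and only if $N(t-a_k)\le n-k$ for some $k\le n$, that is, $a_k+\tau_{n-k+1}>t$ for some $k\le n$. These events have the same probability by Theorem~\ref{thm:rev}.
\end{proof}

\begin{corollary}\label{cor:last}
Consider one standard server whose requirements are i.i.d.\ exponential or geometric with parameter $\mu_b$, independent of the arrivals, and let $\mu_\nu=v\mu_b$. Let $T$ be an independent variable, exponential with rate $\theta$ in continuous time, and with $\PP(T=j)=\theta\bar\theta^{j}$, $j\ge0$, in discrete time. For every arrival sequence and $t\in\TT$, $L(t)$ has the law of the queue length at time $t$ in a queue with the same arrivals, whose service rate is $\mu_b$ up to time $t-T$ and $\mu_\nu$ on $(t-T,t]$.
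\end{corollary}

\begin{proof}
The reversed server takes one vacation, of length $T$. Given $T$, $N$ is a Poisson or Bernoulli process with rate $\mu_\nu$ on $(0,T]$ and rate $\mu_b$ afterwards. Read $N(r)$ as the number of potential service completions in $(t-r,t]$. Then \eqref{eq:L} is the usual backward formula for the length of the queue described.
\end{proof}

\section{The GI/GI/1 queue}

Consider one standard server, in continuous or discrete time, with i.i.d.\ service data distributed as $(s,x)$. Let the interarrival times $t_1,t_2,\ldots$ be i.i.d., with $\E s<\E t_1<\infty$. Put
\[
S_n=\sum_{j=1}^n(s_j-t_j),\qquad X_n=\sum_{j=1}^nx_j,\qquad Z_0=\sup_{n\ge0}S_n .
\]
We write $y^{\pm}=\max(\pm y,0)$ and $\beta^\infty=0$. The variable $Z_0$ is the stationary waiting time without vacations. Its transform is given by Spitzer's formula \cite[Chapter~XVIII]{feller},
\[
\E e^{-\omega Z_0}=\exp\Bigl\{-\sum_{n\ge1}\frac1n\,\E\bigl[1-e^{-\omega S_n^+}\bigr]\Bigr\}.
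\]

Number the customers in \eqref{eq:one} backwards. This shows that the sojourn time $D_n-a_n$ converges in law to
\begin{equation}\label{eq:W}
W=\sup_{m\ge0}\{s_0+S_m+\min(x_0+X_m,\,Y)\},
\end{equation}
where $(s_0,x_0)$ is a further independent copy of $(s,x)$. It is finite because $W\le s_0+Z_0+Y$.

\begin{theorem}\label{thm:gi}
Consider the standard $GI/GI/1$ queue with multiple working vacations and $\E s<\E t_1<\infty$. Let $x$ and $\beta$ be as in Section~2, and let $\phi(\omega)=\E e^{-\omega Y}$. For $\omega>0$,
\begin{equation}\label{eq:LST}
\E e^{-\omega W}=\phi(\omega)\,\E e^{-\omega s}\,\E e^{-\omega Z_0}
+(1-\phi(\omega))\,\E\bigl[\beta^xe^{-\omega(s+x)}\bigr]\,\Psi(\omega),
\end{equation}
where
\[
\Psi(\omega)=\exp\Bigl\{-\sum_{n\ge1}\frac1n\,
\E\bigl[\beta^{S_n^-}-\beta^{X_n}e^{-\omega(S_n+X_n)};\ S_n+X_n>0\bigr]\Bigr\}.
\]
Moreover, with both sides possibly infinite,
\begin{equation}\label{eq:mean}
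\E W=\E s+\sum_{n\ge1}\frac{\E S_n^+}{n}
+\E Y\Bigl(1-\E[\beta^x]\exp\Bigl\{-\sum_{n\ge1}\frac{\PP(-S_n\le Y<X_n)}{n}\Bigr\}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $Z=\sup_{m\ge0}\{S_m+\min(X_m,Y)\}$. Then $Z\eqd(W-t_0)^+$, where $t_0$ is an independent interarrival time. On $\{Y<x_0\}$ we have $W=s_0+Y+Z_0$. On $\{Y\ge x_0\}$, the variable $Y-x_0$ is a fresh copy of $Y$, so $W$ is $s_0+x_0$ plus an independent copy of $Z$. Put $h(\omega)=\E[\beta^xe^{-\omega(s+x)}]$. Since $\E[e^{-\omega(s+Y)};Y\ge x]=\phi(\omega)h(\omega)$, we get
\begin{equation}\label{eq:WZ}
\E e^{-\omega W}=h(\omega)\,\E e^{-\omega Z}+\phi(\omega)\bigl(\E e^{-\omega s}-h(\omega)\bigr)\E e^{-\omega Z_0}.
\end{equation}

We work in the convolution algebra of finite signed measures on $\TT$, with unit $\delta$. Let $\zeta,\zeta_0,M,G$ be the laws of $Z,Z_0,Y,S_1$. Let $H(dy)=\E[\beta^{X_1};S_1+X_1\in dy]$, so that
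\[
H^{*n}(dy)=\E[\beta^{X_n};\,S_n+X_n\in dy].
\]
Let $\Pi$ send a measure to its image under $y\mapsto y^+$. By \eqref{eq:WZ},
\begin{equation}\label{eq:fix}
\zeta=\Pi\bigl(H*\zeta+M*(G-H)*\zeta_0\bigr).
\end{equation}
The mass of $H$ is $\E\beta^x<1$, and $\Pi$ does not increase total variation. Hence \eqref{eq:fix} has only one solution among finite signed measures. We shall exhibit it.

For a measure $\eta$ on $(-\infty,0]$, put $\langle\eta\rangle=\int\beta^{-y}\eta(dy)$. This functional is multiplicative. Since $Y$ is memoryless,
\begin{equation}\label{eq:memo}
M*\eta=\langle\eta\rangle M\qquad\text{on }(0,\infty).
\end{equation}

Let $G_-$ be the law of the first weak descending ladder height of $(S_n)$. The Wiener--Hopf factorization \cite[Chapters~XII and~XVIII]{feller} gives
\[
\eta_0:=(\delta-G)*\zeta_0=\PP(Z_0=0)\,(\delta-G_-),
\]
together with
\begin{align*}
\PP(Z_0=0)&=\exp\Bigl\{-\sum_{n\ge1}\frac1n\PP(S_n>0)\Bigr\}>0,\\
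1-\langle G_-\rangle&=\exp\Bigl\{-\sum_{n\ge1}\frac1n\E[\beta^{-S_n};S_n\le0]\Bigr\}>0.
\end{align*}
Thus $\eta_0$ is carried by $(-\infty,0]$, has mass $0$, and satisfies
\[
\langle\eta_0\rangle=\exp\Bigl\{-\sum_{n\ge1}\frac1n\E\beta^{S_n^-}\Bigr\}.
\]

Next let $H_+$ and $H_-$ be the restrictions of the finite measure $\sum_{n\ge1}H^{*n}/n$ to $(0,\infty)$ and $(-\infty,0]$. With convolution exponentials, $\delta-H=\exp(-H_+-H_-)$. Put $\kappa=\exp(H_+)$. Then $\eta_1:=(\delta-H)*\kappa=\exp(-H_-)$ is carried by $(-\infty,0]$, and
\[
\langle\eta_1\rangle=\exp\Bigl\{-\sum_{n\ge1}\frac1n\E[\beta^{S_n^-};\,S_n+X_n\le0]\Bigr\}.
\]
Here we used that $S_n^-=-S_n$ when $S_n+X_n\le0$.

Set $c=\langle\eta_0\rangle/\langle\eta_1\rangle$. The Laplace transform of $c\kappa$ is $\Psi$. The measure
\[
\zeta'=M*\zeta_0+c\,(\delta-M)*\kappa
\]
is carried by $[0,\infty)$, and
\[
\zeta'-H*\zeta'-M*(G-H)*\zeta_0=M*\eta_0+c\,(\delta-M)*\eta_1 .
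\]
The right side has mass $0$. By \eqref{eq:memo} and the choice of $c$, it vanishes on $(0,\infty)$. Its image under $\Pi$ is therefore zero, so $\zeta'$ solves \eqref{eq:fix}. Hence $\zeta=\zeta'$, that is,
\[
\E e^{-\omega Z}=\phi(\omega)\,\E e^{-\omega Z_0}+(1-\phi(\omega))\Psi(\omega).
\]
Substitution in \eqref{eq:WZ} gives \eqref{eq:LST}.

Finally, subtract \eqref{eq:LST} from $1$, divide by $\omega$ and let $\omega\downarrow0$. This gives
\[
\E W=\E s+\E Z_0+\E Y\bigl(1-\E[\beta^x]\Psi(0+)\bigr).
\]
Now $\E Z_0=\sum_n\E S_n^+/n$, and
\[
\E[\beta^{S_n^-}-\beta^{X_n};\,S_n+X_n>0]=\PP(-S_n\le Y<X_n).
\]
This proves \eqref{eq:mean}.
\end{proof}

\begin{remark}
For the $M/M/1$ queue with arrival rate $\lambda$, formula \eqref{eq:mean} reduces to the known mean \cite{servi,liu}
\[
\frac1{\mu_b-\lambda}+\frac{\mu_b-\mu_\nu}{\mu_b-r\mu_\nu}\cdot\frac r{\lambda(1-r)},
\]
where $r\in(0,1)$ solves $\mu_\nu r^2-(\lambda+\mu_\nu+\theta)r+\lambda=0$.
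\end{remark}

\section{The unobservable queue}

We return to a general line. A customer receives a reward $R>0$ on completing service, and pays $C>0$ per unit of time in the line. He observes nothing before deciding. Each potential customer joins independently with probability $q$. The service data are i.i.d. The interarrival times of potential customers form a stationary sequence with mean $1/\lambda\in(0,\infty)$. They may be dependent, and batches are allowed.

Extend the stationary sequence to the past. Let $I_j$ be the time back from a tagged customer to the $j$th potential customer before him, with $I_0=0$. Take independent uniform variables $\chi_1,\chi_2,\ldots$ on $(0,1)$, and put $n_j(q)=\#\{l\le j:\chi_l<q\}$. By Theorem~\ref{thm:rev}, if the $k$th potential customer joins, his sojourn time has the law of
\[
\max_{0\le j<k}\{\tau_{1+n_j(q)}-I_j\}.
\]
Its mean $w_k(q)$ increases, as $k\to\infty$, to the steady-state mean
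\begin{equation}\label{eq:wq}
w(q)=\E W_q,\qquad W_q=\sup_{j\ge0}\{\tau_{1+n_j(q)}-I_j\}.
\end{equation}
The expected net benefit of joining, and the social benefit per unit of time, are
\[
U(q)=R-Cw(q),\qquad U_s(q)=\lambda q\,U(q).
\]
A probability $q$ is an \emph{equilibrium} if $U(q)=0$, or $q=0$ and $U(0)\le0$, or $q=1$ and $U(1)\ge0$.

\begin{assumption}\label{ass}
$w(0)<\infty$ and $w(1)>w(0)$.
\end{assumption}

For standard servers the first condition says that the requirements have finite means. The second excludes only the case without congestion, in which $w$ is constant. The difference $\tau_{m+1}-\tau_m$ is at least the work of the $(m+1)$th customer of the reversed line at station $1$. So the second condition holds, for example, whenever the work at station $1$ is unbounded.

\begin{lemma}\label{lem:w}
Under Assumption~\ref{ass}, $q\,w(q)$ is a convex function from $[0,1]$ to $[0,\infty]$. Let $\bar q=\sup\{q\in[0,1]:w(q)<\infty\}$. As a map from $[0,\bar q]$ to $(0,\infty]$, $w$ is continuous and strictly increasing.
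\end{lemma}

\begin{proof}
\emph{Convexity.} Keep only the first $n$ potential customers and fix their arrival times. Let $\xi_k\in\{0,1\}$ be their decisions, and suppose that $h$ of them arrive by time $t$. By Theorem~\ref{thm:L}, $L(t)$ has the law of
\[
\ell(\xi)=\max\Bigl\{0,\ \max_{k\le h}\bigl(\xi_k+\cdots+\xi_h-N(t-a_k)\bigr)\Bigr\},
\]
where $N$ is independent of $\xi$. Fix $N$ and $i<j\le h$. As a function of $\xi_i$ and $\xi_j$,
\[
\ell=\max\{\alpha_1+\xi_i+\xi_j,\ \alpha_2+\xi_j,\ \alpha_3\}
\]
for some constants $\alpha_1,\alpha_2,\alpha_3$. Its increment in $\xi_i$ is
\[
\Delta_i\ell=\max(\alpha_1+1,y)-\max(\alpha_1,y),\qquad y=\max(\alpha_2,\alpha_3-\xi_j).
\]
This is nonincreasing in $y$, hence nondecreasing in $\xi_j$. So $\Delta_j\Delta_i\ell\ge0$, and
\[
\frac{d^2}{dq^2}\,\E\ell(\xi)=2\sum_{i<j}\E[\Delta_j\Delta_i\ell]\ge0 .
\]
Thus $\E L(t)$ is convex in $q$. Integrate over $t$ and average over the arrival times. The result is the total expected sojourn time $q\sum_{k\le n}w_k(q)$, which is therefore convex. Divide by $n$ and let $n\to\infty$.

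\emph{Continuity.} By \eqref{eq:wq} and monotone convergence, $w$ is nondecreasing and left-continuous. By convexity it is continuous on $(0,\bar q)$. It remains to consider the point $0$ when $\bar q>0$. Take $0<q_1<q_2<\bar q$. The increments of $(\tau_m)$ dominate positive i.i.d.\ variables of finite mean. By the strong law, $\tau_{1+n_j(q_2)}-\tau_{1+n_j(q_1)}\to\infty$ almost surely. As $W_{q_2}<\infty$, it follows that $\tau_{1+n_j(q_1)}-I_j\to-\infty$. So for all $q\le q_1$, the supremum in \eqref{eq:wq} can be restricted to one finite random set of indices. On this set $n_j(q)=0$ for small $q$, and then $W_q=\tau_1=W_0$. Dominated convergence gives $w(0+)=w(0)$.

\emph{Strict increase.} Since $w(1)>w(0)$, there is a $j$ with $\PP(\tau_{1+j}-I_j>\tau_1)>0$. Independently of this event, $n_j(q)=j$ with probability $q^j$. Hence $w(q)>w(0)$ for every $q>0$. Suppose that $w(q_1)=w(q_2)<\infty$ with $0<q_1<q_2$. The convex function $q\,w(q)$ then meets its chord over $[0,q_2]$ at an interior point, so it is linear there. Thus $w(q_2)=w(0+)=w(0)$, a contradiction.
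\end{proof}

\begin{theorem}\label{thm:eq}
Consider an unobservable line with stationary arrivals and i.i.d.\ service data, under Assumption~\ref{ass}.

(a) There is at most one equilibrium $q_e$. It exists if and only if $\bar q=1$ or $Cw(\bar q)\ge R$.

(b) $U_s$ is concave and attains its maximum. If $q_e$ exists, every maximizer $q^*$ satisfies $q^*\le q_e$, with strict inequality when $0<q_e<1$. If $q^*>0$, the toll $R-Cw(q^*)$ makes $q^*$ the unique equilibrium.

(c) If the arrivals are renewal, all $b_i$ are infinite, and $\E s^2$ and $\E V^2$ are finite at every station, then $q_e$ exists for all $R$ and $C$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:w}, $U$ is continuous and strictly decreasing on $[0,\bar q]$, and equals $-\infty$ beyond $\bar q$. Both statements follow from this and the intermediate value theorem.

(b) Concavity and attainment of the maximum follow from Lemma~\ref{lem:w}. If $q_e=0$, then $U_s<0=U_s(0)$ on $(0,1]$. If $0<q_e<1$, then $U_s>0$ on $(0,q_e)$ and $U_s\le0$ on $[q_e,1]$. If $q_e=1$ the inequality is trivial. The toll replaces $U(q)$ by $C(w(q^*)-w(q))$, so (a) applies.

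(c) We use the theorem of Kiefer and Wolfowitz \cite{kiefer}: a random walk with negative drift, whose steps have a square-integrable positive part, has an integrable maximum. Let $\bar s$ be the largest mean requirement among the stations. Call a nonnegative sequence $(c_m)$ \emph{regular} if, for every $\alpha>\bar s$, there is an integrable $B$ with $c_m\le\alpha m+B$ for all $m$. We claim that $(\tau_m)$ is regular. The arrival times to the reversed line are all $0$. So it suffices to show that a station turns regular arrival times $(c_m)$ into regular departure times $(d_m)$.

For $\varepsilon>0$ put
\[
B_1=\sup_{z\ge0}\{\Gamma^+(z)-(1+\varepsilon)z\},\qquad
B_2=\sup_{j\ge0}\{|\sigma_j-j\,\E s|-\varepsilon j\}.
\]
The variable $B_2$ is integrable by the theorem just quoted. If $V_1,V_2,\ldots$ are the gaps after the mark $Y$, then
\[
0\le B_1\le Y+\sum_{j\ge1}\bigl(V_j-\varepsilon(V_1+\cdots+V_{j-1})\bigr)^+ .
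\]
The renewal function grows at most linearly, so the sum has mean at most a constant times $\E[V(1+V/\varepsilon)]$. Also $\E Y<\infty$, because $\E V^2<\infty$. Thus $B_1$ is integrable.

Given $m$, let $k\le m$ be the last customer whose service began on arrival. It began at the level $z=c_k-\sigma_{k-1}\in[0,c_k]$. The server is not idle between $c_k$ and $d_m$, so
\begin{align*}
d_m&\le\sigma_m+\Gamma^+(z)\le\sigma_m-\sigma_{k-1}+(1+\varepsilon)c_k+B_1\\
&\le(m-k+1)\bar s+2\varepsilon m+2B_2+(1+\varepsilon)(\alpha k+B)+B_1\\
&\le\bigl((1+\varepsilon)\alpha+2\varepsilon\bigr)m+\bar s+(1+\varepsilon)B+B_1+2B_2 .
\end{align*}
As $\alpha>\bar s$ and $\varepsilon>0$ are arbitrary, the claim follows.

For $q>0$, the times $I_m'$ back to the preceding joining customers form a random walk with mean step $1/(\lambda q)$, and $W_q=\sup_m\{\tau_{m+1}-I_m'\}$. If $\lambda q\bar s<1$, choose $\alpha\in(\bar s,1/(\lambda q))$. Then
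\[
W_q\le\alpha+B+\sup_m(\alpha m-I'_m),
\]
which is integrable. If $\lambda q\bar s\ge1$ and $q<1$, bound $\tau_{m+1}$ below by the work of the first $m$ customers at a station with mean requirement $\bar s$. Then $W_q$ dominates the supremum of a nondegenerate random walk with nonnegative drift, so $W_q=\infty$. Hence either $\bar q=1$, or $\bar q=1/(\lambda\bar s)$ and $w(\bar q)=\infty$. Now apply (a).
\end{proof}

\begin{remark}
For standard servers $\E V^2<\infty$ holds automatically. Theorem~\ref{thm:eq} thus covers the unobservable $Geo/Geo/1$ queue of \cite{yang} with $\mu_\nu<\mu_b$, and its $GI/Geo/1$ and $Geo/G/1$ extensions. For Bernoulli arrivals of rate $p$ we have $w(q)=\hat w(pq)$, where $\hat w$ corresponds to $p=1$. Hence $q_e$ is nonincreasing in $p$. The equilibrium social benefit is $[p(R-C\hat w(p))]^+$, the positive part of a concave function, and so is unimodal in $p$. Both properties were observed numerically in \cite[Section~5]{yang}.
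\end{remark}

\section{The queue with timed vacations}

Theorems~\ref{thm:rev} and~\ref{thm:eq} allow any gap law when a vacation is a background job. One may instead prescribe the \emph{duration} of a vacation. Consider one continuous-time server with $0<v<1$ that follows rule (2) of Section~2, except that its vacations last for i.i.d.\ times distributed as $T>0$, with $\E T<\infty$. Before the first arrival, the vacation endings form a stationary renewal process. We call these vacations \emph{timed}. The reversed system is defined as before, with a timed server.

\begin{theorem}\label{thm:only}
For timed vacations with $0<v<1$, identity \eqref{eq:rev} holds for all deterministic inputs with two customers if and only if $T$ is exponential.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:std} and Theorem~\ref{thm:rev}. For necessity, let $\rho$ be a stationary residual vacation, with density $\PP(T>r)/\E T$. Take $a_1=0$, $s_1=vh$ and $a_2=h>0$. The first customer has left by time $h$, and the second finds some residual vacation $\rho_h$. Hence
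\[
D_2=h+s_2+(1-v)\min(\rho_h,s_2/v).
\]
In the reversed system $\tau_{2,2}\le\tau_{2,1}+h$. So the right side of \eqref{eq:rev} is
\[
h+\tau_{2,1}=h+s_2+(1-v)\min(\rho,s_2/v).
\]
As $s_2$ is arbitrary, $\rho_h\eqd\rho$ for all $h>0$.

In a renewal process with gaps distributed as $T$ and a renewal at $0$, let $J_u$ be the time from $u$ to the first renewal strictly after $u$. Fix $\omega>0$ and put $g(u)=\E e^{-\omega J_u}$. This function is bounded and right-continuous. Let $r$ be the residual vacation at time $0$. If $r>h$, the first customer has no effect on the vacations. If $r<h$, he leaves at time $h-(1-v)(h-r)$, and the next vacation begins then instead of at time $r$. Without him, the residual at time $h$ would have the law of $\rho$. Therefore
\[
\int_0^h\PP(T>r)\bigl[g((1-v)(h-r))-g(h-r)\bigr]\,dr=0\qquad\text{for all }h>0 .
\]
Taking Laplace transforms in $h$ gives $g((1-v)u)=g(u)$ for almost all $u$, and then for all $u$ by right-continuity. By iteration, $g(u)=g(0)$. As $\omega$ is arbitrary, $J_u\eqd J_0\eqd T$ for all $u$. Conditioning on the first renewal now yields
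\[
\PP(T>y)=\PP(T>u+y)+\PP(T\le u)\PP(T>y).
\]
So $\PP(T>u+y)=\PP(T>u)\PP(T>y)$, and $T$ is exponential.
\end{proof}

The economic conclusions can fail as well.

\begin{theorem}\label{thm:three}
There is an unobservable $M/D/1$ queue with bounded timed vacations that has at least three equilibria, two of which lie strictly below every social optimum.
\end{theorem}

\begin{proof}
Take $\lambda=1$, $s_k=1$ and $v=1/100$. Let $T=100$ with probability $1/31$, and $T=10$ otherwise. Almost surely no service is completed during a vacation. For $0<q<1$, the customer who opens a busy period finds a residual vacation $\rho_q$ with density proportional to $\E[e^{-q(T-r)};T>r]$. His service lasts $1+\Theta$, where $\Theta=(1-v)\rho_q$, and all other services last $1$. The departures are thus those of an $M/D/1$ queue with i.i.d.\ setup times $\Theta$. By the standard formula for setup times \cite[Chapter~2]{takagi},
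\[
w(q)=1+\frac q{2(1-q)}+\frac{2\E\Theta+q\,\E\Theta^2}{2(1+q\,\E\Theta)} .
\]
This also holds at $q=0$, where $\rho_0$ is the stationary residual. So $w$ is continuous on $[0,1)$ and tends to $\infty$ as $q\uparrow1$. Put
\[
m_1=\frac{\E T^2}{2\E T}=\frac{65}4,\qquad m_2=\frac{\E T^3}{6\E T}=\frac{2575}6 .
\]
Expanding the density in $q$ gives
\[
\E\rho_q=m_1-q(m_2-m_1^2)+O(q^2),\qquad \E\rho_q^2=2m_2+O(q).
\]
Hence
\[
w'(0)=\tfrac12-(1-v)(m_2-m_1^2)+(1-v)^2(m_2-m_1^2)=\tfrac12-v(1-v)(m_2-m_1^2).
\]
Since $m_2-m_1^2>165$, we have $w'(0)<-1$.

Choose $R/C$ strictly between $\min w$ and $w(0)$. Then $0$ is an equilibrium, and $U$ has at least two zeros in $(0,1)$. Let $q_1$ be the smallest. We have $U_s\le0$ on $[0,q_1]$, whereas $U_s>0$ at a minimizer of $w$. So every social optimum exceeds both $0$ and $q_1$.
\end{proof}

\section{Conclusions}

When vacations are placed on the axis of unused capacity, a working vacation server is invariant under time reversal. For input independent of the vacations, the delay of a customer is therefore determined, in law, by the arrival times and by one saturated reversed system. For a single server this is the counterpart of the classical vacation decomposition, and it leads to a Pollaczek--Spitzer formula for the $GI/GI/1$ queue. It also shows that uniqueness of the equilibrium and excessive joining in the unobservable queue do not depend on Markovian arrivals or services. They do depend on the vacation mechanism, as the example with timed vacations shows.

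The method does not cover the observable and partially observable cases, where the accepted input depends on the vacations. It would be of interest to decide whether the partially observable equilibrium is unique for renewal arrivals and general service requirements, and to find the analogue of \eqref{eq:one} for single working vacations.

\end{document}
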